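# The Price of Not Restarting in Interval Branch-and-Bound Methods for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-bound method only refines its subdivision of the search domain, although the best subdivisions for different tolerances need not be nested. We determine what this restriction costs. Let $N(\varepsilon)$ be the least number of cells that certify a lower bound within $\varepsilon$ of the global minimum. For every continuous isotone inclusion function there exists a single run that reaches every $\varepsilon$ with at most $N(\varepsilon)^4$ cells. No smaller exponent is valid in all dimensions. For each $\rho<4$ we give a polynomial, written with redundant terms, whose natural interval extension has $N(\varepsilon)=O(\varepsilon^{-\gamma})$ by bisection, while every run, with any multisection and any selection rule, needs $\varepsilon^{-\rho\gamma}$ boxes for arbitrarily small $\varepsilon$. Over all continuous isotone inclusion functions, the exact exponent for boxes in the plane is 2. For polytopal cells we find the exact exponent in every dimension and for any fixed number of parallel runs. Restarts reduce the loss to a constant factor. The work of choosing the cuts is not counted.

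**Key words:** Branch-and-bound method; Global optimization; Interval arithmetic; Multisection; Convergence speed; Restarts

## 1. Introduction

We consider the bound constrained problem

$$f^*=\min_{x\in X}f(x),\qquad X=[0,1]^n, \tag{1}$$

with a continuous objective function. Interval methods subdivide $X$ and bound $f$ on the pieces [18]. To compare subdivision techniques, we admit pieces more general than boxes. A *cell* is a full-dimensional convex polytope in $X$, and its width $w(A)$ is its diameter in the maximum norm. A *subdivision* of a cell is a finite set of cells with disjoint interiors whose union is that cell. An inclusion function $F$ assigns to every admissible cell $A$ an interval $F(A)\supseteq f(A)$, whose lower endpoint is $\mathrm{lb}\,F(A)$. We write $t_+=\max\{t,0\}$.

DEFINITION 1. $F$ is *isotone* if $A'\subseteq A$ implies $F(A')\subseteq F(A)$. It is *$\alpha$-convergent* if $w(F(A))-w(f(A))\le c\,w(A)^\alpha$ for some constant $c$. Continuity of $F$ refers to the Hausdorff metric on cells.

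DEFINITION 2. The *gap* of a cell is $g(A)=(f^*-\mathrm{lb}\,F(A))_+$. The gap of a subdivision is the largest gap of its cells.

Csallner, Csendes and Markót [8] studied how the convergence speed of the gap changes when bisection is replaced by multisection. Behind that study lies a more basic question: can some way of subdividing attain the best convergence speed that a given inclusion function permits? We show that in general none can, and we measure the loss. The obstacle is common to all variants of their model algorithm: a cut, once made, is never withdrawn.

### 1.1. THE MODEL ALGORITHM AND ITS RUNS

We omit the termination test, since convergence speed concerns all tolerances at once.

**Model Algorithm**

*Step 1.* Put $P:=\{X\}$.

*Step 2.* Select a cell $A\in P$.

*Step 3.* Replace $A$ by the cells of a subdivision of $A$, and evaluate $F$ on them.

*Step 4.* Go to Step 2.

We distinguish three classes of subdivisions in Step 3.

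- **(S)** A box is cut into $s$ equal parts along any one coordinate, with $s$ fixed. The case $s=2$ is bisection.
- **(B)** A box is subdivided into boxes in any way. This includes every kind of multisection.
- **(P)** A polytope is subdivided into polytopes in any way.

A *run* is a sequence of subdivisions of $X$ produced in this manner. Its choices are unrestricted and may use complete knowledge of $f$ and $F$.

DEFINITION 3. For a run, $K(\varepsilon)$ is the number of cells in its first subdivision with gap at most $\varepsilon$, or $\infty$ if there is none. For a *portfolio* of $p$ runs, $K(\varepsilon)$ is the minimum over these runs. The minimum over all runs of the given class is $N(\varepsilon)$.

We assume that $N(\varepsilon)$ is finite for $\varepsilon>0$, as it is for $\alpha$-convergent $F$. A run with $K$ cells has evaluated $F$ between $K$ and $2K$ times, counting $F(X)$.

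Cells discarded by accelerating devices have been paid for, so we keep them in $P$. The cut-off test discards only cells of gap zero and therefore does not affect these definitions. Other devices, such as the monotonicity test, may discard cells of positive gap. Our lower bounds for problem (1) include examples with constant $f$. There no cell can be discarded as free of global minimizers, so those examples cover all such devices.

### 1.2. CONVERGENCE SPEED AND THE CHOICE OF CUTS

For $\alpha$-convergent $F$, breadth-first splitting of longest edges gives $K(\varepsilon)=O(\varepsilon^{-n/\alpha})$ [8, Theorem 7]; see also [7]. This holds for one run and all $\varepsilon$, but $N(\varepsilon)$ may be much smaller. Direction selection rules [9] try to exploit the difference.

If the branching tree is fixed in advance, different tolerances do not compete. The Moore–Skelboe rule, which selects a cell of least lower bound, reaches each of them with the smallest possible subtree. Work on node selection such as [4, 14] uses this setting. In Lipschitz optimization, where the bounds favor no direction, single runs are known to be optimal for all tolerances up to constant or logarithmic factors [2, 13]. In discrete search, particular branching rules can be far worse than the best tree [5], and restarts are used to recover from poorly informed early decisions [1, 12]. Our lower bounds hold for all rules, including perfectly informed ones. We know of no earlier bound of this kind.

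Two of our constants are known in another role. The factor 4 is the cost of making a fixed-deadline algorithm interruptible [19], and it is the optimal deterministic ratio in online bidding [6]. Its version for $p$ processors is $(p+1)^{1+1/p}/p$ [3]. Building nested solutions by doubling is standard in hierarchical clustering and incremental optimization [10, 15]. The optimality of geometric sequences in such problems goes back to Gal [11]. We borrow these ideas. In those settings the constants are factors, whereas here they are exponents and depend on the dimension.

### 1.3. THE PRICE OF NOT RESTARTING

Put

$$\rho(n,p)=\inf_{r>1}\sum_{i=0}^{n-1}r^{1-ip},\qquad \rho(\infty,p)=\inf_{r>1}\frac{r}{1-r^{-p}}=\frac{(p+1)^{1+1/p}}{p}\le4. \tag{2}$$

For a single run the values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| $\rho(n,1)$ | 1 | 2 | 3 | 3.61… | 3.83… | 4 |

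The numbers $\rho(n,p)$ increase to $\rho(\infty,p)$. Indeed, let $\lambda<\rho(\infty,p)$. The sets of $r\ge1$ at which the sum in (2) is at most $\lambda$ are compact, decrease with $n$, and have empty intersection. Hence one of them is empty.

Call the *price* of a class the infimum of the exponents $\rho$ such that every problem with a continuous isotone $F$ has a portfolio of $p$ runs with $K(\varepsilon)=O(N(\varepsilon)^\rho)$. We prove the following.

- For polytopes in dimension $n$, the price is exactly $\rho(n,p)$.
- For bisection and for class (B), the price of a single run is exactly 2 in the plane. In dimension $n$ it lies between $4-O(\log n/n)$ and $4-2^{2-n}$. For $p$ runs it tends to $\rho(\infty,p)$ as $n\to\infty$.
- These limits are already approached by natural interval extensions of polynomials.

Thus every run can have a convergence order arbitrarily close to one quarter of the order available with restarts. Section 2 gives the upper bound and Section 3 the lower bounds.

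## 2. Runs That Serve Every Tolerance

We choose best subdivisions at a sparse sequence of sizes and superimpose them. The *overlay* of subdivisions $P_1,\dots,P_h$ of $X$ consists of the full-dimensional sets $A_1\cap\dots\cap A_h$ with $A_i\in P_i$. A subdivision is *reachable* if it occurs in a run of the class considered.

### 2.1. OVERLAYS

LEMMA 1. *Let $F$ be continuous. In each of the three classes the following statements hold.*

1. *For each $L\ge1$, some reachable subdivision has the least gap among those with at most $L$ cells.*
2. *If $P$ and $Q$ are reachable, a run that has reached $Q$ can be continued to the overlay of $P$ and $Q$.*

*Proof.* 1. In class (S) there are finitely many candidates. In the other classes take a minimizing sequence. By the Blaschke selection theorem, we may assume that its cells converge to at most $L$ compact convex sets. These cover $X$ and have disjoint interiors. The full-dimensional ones already cover $X$, because their union is closed and dense.

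In class (B) the limits are boxes. In class (P) they are polytopes, since each is the intersection of $X$ with half-spaces separating it from the others. By continuity, this subdivision attains the infimum.

2. In classes (B) and (P), subdivide each $A\in Q$ by its intersections with the cells of $P$. In class (S), follow the splitting tree of $P$ inside $A$. Suppose a node $B$ whose interior meets $A$ is split in direction $i$. The $i$th sides of $A$ and $B$ are $s$-adic intervals, so one contains the other. If the side of $A$ contains that of $B$, the cut is an $s$-splitting of $A\cap B$. Otherwise $A\cap B$ lies in one child of $B$, and no cut is needed. □

An overlay has at most $\prod_i|P_i|$ cells. In dimension $n$, essentially only the $n$ largest factors matter. The proof uses the lexicographic argument known from the fractional Helly theorem [16, Section 8.1].

LEMMA 2. *The number of cells in the overlay of $P_1,\dots,P_h$ is at most*

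$$\sum_{\substack{I\subseteq\{1,\dots,h\}\\ 1\le|I|\le n}}\ \prod_{i\in I}|P_i|. \tag{3}$$

*Proof.* Mark one interior point of each overlay cell. For $A\in P_i$, let $A'$ be the convex hull of the marked points in the interior of $A$. It is a compact subset of that interior.

Consider an overlay cell $A_1\cap\dots\cap A_h$. Let $z$ be the lexicographically least point of the nonempty set $A_1'\cap\dots\cap A_h'$. The points of $\mathbb R^n$ lexicographically smaller than $z$ form a nonempty convex set $C$ that misses this intersection. By Helly's theorem, some $n+1$ or fewer of $C,A_1',\dots,A_h'$ have no common point, and $C$ must be among them.

Hence $z$ is the least point of $\bigcap_{i\in I}A_i'$ for some $I$ with $1\le|I|\le n$. The cells $A_i$, $i\in I$, determine $z$. In turn $z$ determines all of $A_1,\dots,A_h$, since it is interior to each. Counting the possible choices gives (3). □

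### 2.2. THE UPPER BOUND

THEOREM 1. *Let $F$ be continuous and isotone, and fix one of the three classes.*

1. *There is a run with $K(\varepsilon)\le N(\varepsilon)^4$ for all $\varepsilon>0$.*
2. *For each $\rho>\rho(n,p)$ there is a portfolio of $p$ runs with $K(\varepsilon)\le C\,N(\varepsilon)^\rho$ for all $\varepsilon>0$, where $C$ depends only on $n$, $p$ and $\rho$.*

*Proof.* Fix $r>1$. For $t=0,1,\dots$, let $P_t$ have the least gap among reachable subdivisions with at most $2^{r^t}$ cells. Let $Q_t$ be the overlay of those $P_h$ with $h\le t$ and $h\equiv t\pmod p$. By Lemma 1, the subdivisions $Q_t$ of each residue class lie on one run.

Given $\varepsilon$, write $N=N(\varepsilon)$, and let $t$ be least with $N\le2^{r^t}$. The gap of $P_t$ is at most $\varepsilon$. By isotonicity so is that of $Q_t$, and hence $K(\varepsilon)\le|Q_t|$. If $N=1$ then $K(\varepsilon)=1$, and if $N=2$ then $K(\varepsilon)\le2$. Otherwise $t\ge1$ and $2^{r^{t-1}}<N$.

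For assertion 1 take $p=1$ and $r=2$. Then

$$|Q_t|\le\prod_{h=0}^t2^{2^h}<2^{2^{t+1}}<N^4.$$

For assertion 2 choose $r$ with $\sigma=\sum_{i<n}r^{1-ip}<\rho$. The sum (3) has at most $(t+1)^n$ terms, so

$$|Q_t|\le(t+1)^n\,2^{\,r^t+r^{t-p}+\dots+r^{t-(n-1)p}}\le(2+\log_r\log_2N)^n\,N^\sigma\le CN^\rho.\quad □$$

Taking $r=2$ in (2) shows that $\rho(n,1)\le4-2^{2-n}$. Theorem 1 asserts that these runs exist. It does not bound the work of finding the $P_t$.

## 3. The Lower Bounds

In our examples, the tolerance of level $k$ can be reached by cutting $X$ into $2^j$ parallel slabs, for any $j\ge k$. The direction of the slabs depends on $j$. A run that chooses $j$ close to $k$ must soon cut across its old slabs. A run that chooses $j$ much larger pays too early. We first quantify this conflict for sequences, and then for runs, which may make different choices in different parts of $X$.

### 3.1. SEQUENCES OF CUTS

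The first lemma is a finite, truncated form of the lower bounds for bidding and scheduling [3, 6, 11]. The colors stand for the runs of a portfolio.

LEMMA 3. *Let $d,p\ge1$ and $\lambda<\rho(d,p)$. There is a $T$ with the following property. Let positive numbers $b_0<\dots<b_T$ be colored with $p$ colors. Let $S_t$ be the sum of the $d$ largest numbers among $b_0,\dots,b_t$ that have the color of $b_t$, or of all of them if there are fewer. Then $S_t>\lambda b_{t-1}$ for some $t\ge1$.*

*Proof.* Let $T>pd$, and suppose $S_t\le\lambda b_{t-1}$ for all $t\ge1$. In particular, $b_t\le4b_{t-1}$. Let $t(i)$ be the $i$th preceding index of the same color as $t$, with $t(0)=t$. Let $I$ be the set of $t\ge1$ for which $t(d-1)$ exists. Then $U=|I|\ge T-pd$.

Put $q=(b_T/b_0)^{1/U}>1$. At most $pd$ of the indices $1,\dots,T$ are missing from $I$, so

$$\prod_{t\in I}\frac{b_t}{b_{t-1}}\ge4^{-pd}q^U. \tag{4}$$

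Fix $1\le i<d$. The ratios $b_{t(i)}/b_t$, taken wherever they are defined, form at most $i$ telescoping chains in each color. Each chain has product at least $b_0/b_T$. All these ratios are below 1, so dropping some of them increases the product. Thus

$$\prod_{t\in I}\frac{b_{t(i)}}{b_t}\ge q^{-ipU}, \tag{5}$$

which also holds for $i=0$. Multiply (4) and (5), and apply the inequality of arithmetic and geometric means for each $i$:

$$\lambda\ge\frac1U\sum_{t\in I}\frac{S_t}{b_{t-1}}=\sum_{i=0}^{d-1}\frac1U\sum_{t\in I}\frac{b_{t(i)}}{b_{t-1}}\ge4^{-pd/U}\sum_{i=0}^{d-1}q^{1-ip}\ge4^{-pd/U}\rho(d,p).$$

This is false for large $T$. □

A *load* is a function $\ell$ on finite sets $J$ of positive integers that is monotone under inclusion and satisfies $\ell(J)\ge\max J$. It will measure how small a cell is after the cuts indexed by $J$.

DEFINITION 4. A load is *$\lambda$-hard for $p$ runs* if there is an integer $\Lambda\ge2$ such that the following holds for all large $M$. For any integers $j_k\ge k$ and colors $c_k\in\{1,\dots,p\}$, given for $M\le k\le\Lambda M$, some $k$ satisfies

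$$\ell(\{j_h:M\le h\le k,\ c_h=c_k\})\ge\lambda k. \tag{6}$$

We use two loads. For polytopes, $\ell_{\mathrm P}(J)$ is the sum of the $n$ largest elements of $J$, or of all of them if there are fewer. For boxes only $n$ directions are available, so we use them cyclically. For $n\ge2$ put

$$R=n^{1/(n-1)}\le2,\qquad \pi(j)=1+(\lfloor\log_Rj\rfloor\bmod n),\qquad \ell_{\mathrm B}(J)=\sum_{i=1}^n\max\{j\in J:\pi(j)=i\},$$

where an empty maximum is 0. Define $\beta(2,1)=2$, and in all other cases

$$\beta(n,p)=\frac{1-1/n}{R}\,\rho(\infty,p)=\bigl(1-O(\log n/n)\bigr)\rho(\infty,p). \tag{7}$$

LEMMA 4. *For $p$ runs, $\ell_{\mathrm P}$ is $\lambda$-hard whenever $\lambda<\rho(n,p)$, and $\ell_{\mathrm B}$ is $\lambda$-hard whenever $\lambda<\beta(n,p)$.*

*Proof.* Suppose that (6) fails for every $k$. Then $j_k<\lambda k<4k$.

First consider $\ell_{\mathrm B}$ with $n=2$ and $p=1$, so that $R=2$. Take $\Lambda=4$ and a power of two $h\in[M,2M)$. Since $\lambda<2$, we have $j_h\in[h,2h)$ and $j_{2h}\in[2h,4h)$. Hence $\pi(j_h)\ne\pi(j_{2h})$, and so $\pi(j_{k-1})\ne\pi(j_k)$ for some $k$. The load at this $k$ is at least $2k-1\ge\lambda k$ for large $M$, a contradiction.

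In the remaining cases let $r=1$ for $\ell_{\mathrm P}$ and $r=R$ for $\ell_{\mathrm B}$. Define

$$k_0=M,\qquad b_t=j_{k_t},\qquad k_{t+1}=\lfloor rb_t\rfloor+1,$$

and give $b_t$ the color $c_{k_t}$. Then $k_t<k_{t+1}\le8k_t$ and $b_{t+1}>rb_t$. With $\Lambda=8^T$, the numbers $b_0,\dots,b_T$ are all defined.

For $\ell_{\mathrm P}$, take $d=n$ and $\lambda<\lambda'<\rho(n,p)$, and let $T$ be given by Lemma 3 for $\lambda'$. The failure of (6) at $k_t$ gives

$$S_t<\lambda k_t\le\lambda(1+1/M)\,b_{t-1}\le\lambda'b_{t-1}$$

for all $t\ge1$ when $M$ is large. This contradicts Lemma 3.

For $\ell_{\mathrm B}$, choose $d$ and $\lambda'$ with $\lambda R/(1-1/n)<\lambda'<\rho(d,p)$, and take the corresponding $T$. The integers $\lfloor\log_Rb_t\rfloor$ are distinct. Thus two of the $b_t$ with the same value of $\pi$ differ by a factor exceeding $R^{n-1}=n$. Summing a geometric series in each direction shows that the load of any set of the $b_t$ is at least $1-1/n$ times its sum. Therefore

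$$S_t<\frac{\lambda k_t}{1-1/n}\le\frac{\lambda(R+1/M)}{1-1/n}\,b_{t-1}\le\lambda'b_{t-1}$$

for large $M$, again contradicting Lemma 3. □

To pass to runs, we follow the cells containing one point and then sum their volumes.

LEMMA 5. *Let $\ell$ be $\lambda$-hard for $p$ runs, let $M$ be large enough for Definition 4, and put $m=\Lambda M$. Fix tolerances $\varepsilon_M>\dots>\varepsilon_m$, positive numbers $V_M,\dots,V_m$, and a box $D\subseteq X$. Suppose that each admissible cell $A$ meeting $D$ is assigned a set $J(A)$ of positive integers such that, for these cells and $M\le k\le m$:*

1. *$A'\subseteq A$ implies $J(A)\subseteq J(A')$;*
2. *$g(A)\le\varepsilon_k$ implies that $J(A)$ contains some $j\ge k$;*
3. *if $\ell(J)\ge\lambda k$ for a finite $J\subseteq J(A)$, then $\operatorname{vol}A\le V_k$.*

*Then every portfolio of $p$ runs satisfies*

$$\sum_{k=M}^mV_k\,K(\varepsilon_k)\ge\operatorname{vol}D. \tag{8}$$

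*Proof.* We may assume that all $K(\varepsilon_k)$ are finite. Let $c_k$ be a run attaining $K(\varepsilon_k)$, and let $Q_k$ be its first subdivision with gap at most $\varepsilon_k$. If $h\le k$ and $c_h=c_k$, then $Q_k$ refines $Q_h$.

Take $x\in D$ outside the boundaries of all cells of these subdivisions, and let $A_k\in Q_k$ contain $x$. By condition 2 choose $j_k\in J(A_k)$ with $j_k\ge k$. By condition 1 the set in (6) is contained in $J(A_k)$. Hardness and condition 3 now give a $k$ with $\operatorname{vol}A_k\le V_k$.

So almost every point of $D$ lies, for some $k$, in a cell of $Q_k$ of volume at most $V_k$. Since $|Q_k|=K(\varepsilon_k)$, inequality (8) follows. □

### 3.2. POLYTOPES AND BOXES

The loss will occur on one fixed problem and recur as the tolerance decreases.

DEFINITION 5. A problem *forces the exponent $\rho>0$ on $p$ runs* if there are $\gamma>0$ and $\Gamma>1$ with the following two properties. First, $N(\varepsilon)=O(\varepsilon^{-\gamma})$ as $\varepsilon\to0$. Second, for all sufficiently small $\varepsilon_0$, every portfolio of $p$ runs has

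$$K(\varepsilon)\ge\varepsilon^{-\rho\gamma}\quad\text{for some }\varepsilon\in[\varepsilon_0^\Gamma,\varepsilon_0].$$

For boxes we require the first property for bisection and the second for the whole class (B).

On such a problem a budget of $K$ cells permits the gap $O(K^{-1/\gamma})$, but no run converges with order above $1/(\rho\gamma)$. In particular, the price is at least $\rho$.

THEOREM 2. *Let $\alpha>0$ and $f=0$ on $[0,1]^n$.*

1. *There is a continuous, isotone, $\alpha$-convergent inclusion function on polytopes that forces every exponent $\rho<\rho(n,p)$ on $p$ runs, for every $p$.*
2. *For $n\ge2$ there is such an inclusion function on boxes that forces every exponent $\rho<\beta(n,p)$ on $p$ runs, for every $p$.*

*Proof.* For $j\ge1$ let $v_j=\frac1n(1,j^{-1},\dots,j^{1-n})$ in case 1. In case 2 let $v_j$ be the $\pi(j)$th unit vector. Let $w_j(A)$ be the length of the range of $v_j\cdot x$ over $A$, so that $w_j(A)\le w(A)$. Define

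$$e(A)=\min\Bigl\{1,\ \inf_{j\ge1}\bigl(2^{-j}+(2^jw_j(A)-1)_+\bigr)\Bigr\},\qquad F(A)=[-e(A)^\alpha,0]. \tag{9}$$

This inclusion function is isotone. Near any given cell, the $w_j$ are bounded away from zero uniformly in $j$. Hence only finitely many $j$ matter there, and $F$ is continuous. If $2^{-j-1}<w(A)\le2^{-j}$ with $j\ge0$, then $e(A)\le2^{-j}<2w(A)$. Thus $F$ is $\alpha$-convergent.

Cutting $X$ where $v_k\cdot x$ is a multiple of $2^{-k}$ gives at most $2^k$ cells, each of gap at most $\varepsilon_k=2^{-\alpha k}$. In case 2 these cuts are obtained by bisection. Hence $N(\varepsilon)=O(\varepsilon^{-\gamma})$ with $\gamma=1/\alpha$.

Choose $\rho<\lambda'<\lambda$ with $\lambda$ below the stated bound. We apply Lemma 5 with $D=X$ and

$$J(A)=\{j:w_j(A)\le2^{1-j}\}.$$

Conditions 1 and 2 follow from this definition and (9). For condition 3 let $J\subseteq J(A)$ be finite and nonempty. In case 2, multiplying the side lengths gives $\operatorname{vol}A\le2^{n-\ell_{\mathrm B}(J)}$.

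In case 1 put $L=\ell_{\mathrm P}(J)$, and let $i_1,\dots,i_\nu$ be the $\nu\le n$ elements of $J$ counted in $L$. Consider the linear map

$$x\mapsto(v_{i_1}\cdot x,\dots,v_{i_\nu}\cdot x,\ x_{\nu+1},\dots,x_n).$$

It sends $A$ into a box of volume at most $2^{n-L}$. Its determinant is $n^{-\nu}$ times a Vandermonde determinant whose nodes $1/i_1,\dots,1/i_\nu$ differ by at least $L^{-2}$. Therefore

$$\operatorname{vol}A\le(2n)^nL^{n^2}2^{-L}.$$

In both cases condition 3 holds with $V_k=2^{-\lambda'k}$ when $M$ is large.

If $K(\varepsilon_k)<2^{\rho k}$ for all $M\le k\le\Lambda M$, then (8) gives $1\le\sum_{k\ge M}2^{-(\lambda'-\rho)k}$, which is false for large $M$. So $K(\varepsilon_k)\ge\varepsilon_k^{-\rho\gamma}$ for one of these $k$. Finally, given a small $\varepsilon_0$, take the least $M$ with $2^{-\alpha M}\le\varepsilon_0$. All the tolerances used then lie in $[\varepsilon_0^{2\Lambda},\varepsilon_0]$. □

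Theorems 1 and 2 give the prices stated in subsection 1.3. For boxes in the plane the bounds meet, because $\beta(2,1)=\rho(2,1)=2$.

### 3.3. NATURAL INTERVAL EXTENSIONS

Formula (9) has infinitely many terms. We now obtain the same effect from a finite expression, using one extra variable to repeat a finite pattern at every scale. As usual, the *natural interval extension* evaluates sums, differences and products by interval arithmetic, and integer powers by their exact ranges. For polynomials it is continuous, isotone and 1-convergent [17, 18].

THEOREM 3. *Let $n\ge2$, $p\ge1$ and $0<\rho<\beta(n,p)$. There is a polynomial expression in $n+1$ variables whose natural interval extension forces the exponent $\rho$ on $p$ runs. It can be chosen to represent either the zero function or a polynomial with a unique global minimizer.*

*Proof.* Choose $\rho<\lambda<\beta(n,p)$, and take $\Lambda$ for the load $\ell_{\mathrm B}$ from Lemma 4. Fix $M$ large enough for Definition 4 and with $(\lambda-\rho)M\ge n+6$. Put $m=\Lambda M$, $a=8m$ and $H=a(m+1)$. In the variables $u,x_1,\dots,x_n\in[0,1]$ define

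$$G_k=4^{m+1}\sum_{j=k}^m\bigl(u^m+u^{m-j}(x_{\pi(j)}-x_{\pi(j)})\bigr)^2-u^{2m},$$

$$E=\sum_{k=M}^m(u-u)^2\,u^{ak-2m-2}\,G_k,\qquad f=E+\theta\Bigl(u^H+\sum_{i=1}^nx_i^H\Bigr), \tag{10}$$

where $\theta\in\{0,1\}$. As a function $E$ vanishes, so $f^*=0$. For $\theta=1$ the origin is the only minimizer.

Let a box $A$ have $u$-side $[u_1,u_2]$ of length $\omega$, and $x$-sides of lengths $\omega_1,\dots,\omega_n$. The interval value of $x_i-x_i$ is $[-\omega_i,\omega_i]$, and that of $(u-u)^2$ is $[0,\omega^2]$. Consequently

$$\mathrm{lb}\,G_k(A)=4^{m+1}\sum_{j=k}^m\bigl(u_1^m-u_2^{m-j}\omega_{\pi(j)}\bigr)_+^2-u_2^{2m}, \tag{11}$$

$$-\mathrm{lb}\,E(A)=\sum_{k=M}^m\omega^2u_2^{ak-2m-2}\bigl(-\mathrm{lb}\,G_k(A)\bigr)_+. \tag{12}$$

The $k$th term of (12) lies between 0 and $u_2^{ak}$. Also $g(A)\le-\mathrm{lb}\,E(A)$.

*The bound on $N$.* Let $\varepsilon<1$, and let $\delta_0$ be the largest power of $1/2$ with $\delta_0^{aM}\le\varepsilon/m$. Bisect in $u$ to obtain the slab $u\in[0,\delta_0]$ and the slabs $u\in[\delta/2,\delta]$ for $\delta=2\delta_0,4\delta_0,\dots,1$. The first slab has gap at most $\varepsilon$.

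For each other slab take the largest $k\in[M,m]$ with $\delta^{ak}>\varepsilon/m$. Bisect in $x_{\pi(k)}$ down to the width $2^{-m-1}\delta^k$. On the resulting boxes

$$u_1^m-u_2^{m-k}\omega_{\pi(k)}=2^{-m-1}\delta^m,$$

so (11) gives $\mathrm{lb}\,G_h\ge0$ for all $h\le k$. Each remaining term of (12) is at most $\varepsilon/m$. Hence the gap is at most $\varepsilon$.

This slab now has $2^{m+1}\delta^{-k}$ boxes, where $\delta^{-k}<(m/\varepsilon)^{1/a}$. For fixed $k$, the numbers $\delta^{-k}$ that occur are distinct powers of two. Summing gives

$$N(\varepsilon)\le1+m\,2^{m+2}(m/\varepsilon)^{1/a}.$$

Thus we may take $\gamma=1/a$.

*The bound on $K$.* Let $\delta>0$ be small. We apply Lemma 5 with

$$D=[\delta/2,\delta]\times[0,\delta]^n,\qquad\varepsilon_k=\delta^{a(k+1)},\qquad V_k=\delta^{\lambda k}.$$

Let $J(A)$ consist of those $j\in[M,m]$ with $\omega_{\pi(j)}\le\delta^j$, together with the number $4m$ if $\omega\le\delta^{4m}$. Condition 1 is clear. For condition 3, if $4m\in J$ then $\operatorname{vol}A\le\delta^{4m}\le V_k$. Otherwise $\operatorname{vol}A\le\delta^{\ell_{\mathrm B}(J)}\le V_k$.

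For condition 2, suppose that $A$ meets $D$ and $J(A)$ has no element $j\ge k$. Then $u_1\le\delta$, $u_2\ge\delta/2$ and $\omega^2>\delta^a$. Also $\omega_{\pi(j)}>\delta^j\ge u_1^j$ for $k\le j\le m$, so the sum in (11) vanishes. By (12),

$$-\mathrm{lb}\,E(A)\ge\omega^2u_2^{ak-2}\ge2^{2-am}\delta^{-2}\varepsilon_k.$$

Since $A$ meets $D$, the term multiplied by $\theta$ in (10) has lower bound at most $(n+1)\delta^H\le(n+1)\varepsilon_k$. Hence $g(A)>\varepsilon_k$ once $2^{2-am}\delta^{-2}>n+2$. This proves condition 2.

Suppose now that $K(\varepsilon_k)<\varepsilon_k^{-\rho\gamma}=\delta^{-\rho(k+1)}$ for all $k$. Since $\rho<4$, inequality (8) yields

$$\tfrac12\delta^{n+1}\le m\,\delta^{(\lambda-\rho)M-\rho}\le m\,\delta^{n+2},$$

which is false for small $\delta$. Given a small $\varepsilon_0$, choose $\delta$ so that $\varepsilon_M=\varepsilon_0$. All the tolerances used then lie in $[\varepsilon_0^\Lambda,\varepsilon_0]$. □

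For a single run, three variables therefore suffice to force any exponent below 2. With enough variables, any exponent below 4 can be forced.

REMARK. Inequality (8) is linear in $K$. Taking expectations shows that Theorems 2 and 3 also hold for the expected number of cells of randomized runs.

### 3.4. RESTARTS AND INTEGER PROGRAMS

A *restart* replaces the current subdivision by $\{X\}$. We charge a method with restarts for the cells of all its runs together.

THEOREM 4. *1. For continuous $F$, some method with restarts reaches every $\varepsilon$ with fewer than $4N(\varepsilon)$ cells. For each fixed $r>1$, another does so with $O(N(\varepsilon)^r)$ cells and $O(\log\log(N(\varepsilon)+3))$ restarts.*

*2. Suppose a problem forces the exponent $\rho$ on one run, with $\gamma$ as in Definition 5. A method that reaches every small $\varepsilon$ with fewer than $\varepsilon^{-\rho\gamma}$ cells makes $\Omega(\log\log(1/\varepsilon))$ restarts before reaching $\varepsilon$.*

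*Proof.* 1. For $t=0,1,\dots$, build from scratch a subdivision of least gap with at most $2^t$ cells. The first $t$ with $2^t\ge N(\varepsilon)$ suffices, and the total is below $2^{t+1}<4N(\varepsilon)$. For the second method use the budgets $2^{r^t}$. Their sum is within a constant factor of the last one, which is at most $\max\{2,N(\varepsilon)^r\}$.

2. If there is no restart between first reaching a small $\varepsilon_0$ and first reaching $\varepsilon_0^\Gamma$, then one run serves all tolerances in between. By Definition 5 it violates the assumed bound. Apply this to $\varepsilon_0,\varepsilon_0^\Gamma,\varepsilon_0^{\Gamma^2},\dots$. □

For the problems of Theorems 2 and 3 the good subdivisions are explicit, so restarts attain $O(\varepsilon^{-\gamma})$ cells without any search for cuts.

The loss is not peculiar to interval overestimation. It also occurs with linear programming bounds.

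THEOREM 5. *Let $p\ge1$ and $0<\rho<\rho(\infty,p)$. For all large $M$ there is a mixed 0–1 linear program with the following property under variable branching and linear programming bounds, without cutting planes. For every portfolio of $p$ runs there is a $k\ge M$ such that the lower bound $k$ can be proved with $2^k$ leaves, but no run of the portfolio proves it with fewer than $2^{\rho k}$ leaves.*

*Proof.* Choose $\rho<\lambda<\rho(\infty,p)$. The load $\ell(J)=\sum_{j\in J}j$ dominates $\ell_{\mathrm P}$ for every $n$, so it is $\lambda$-hard by Lemma 4. Put $m=\Lambda M$. For each $M\le j\le m$ take a block of binary variables $x_{j1},\dots,x_{jj}$ and real variables $y_{j1},\dots,y_{jj}$. Minimize $z\ge0$ subject to

$$y_{ji}\le x_{ji},\qquad y_{ji}\le1-x_{ji},\qquad z\ge j-2m\sum_{i=1}^jy_{ji}.$$

Let $J(A)$ be the set of blocks entirely fixed at a node $A$. A fixed block $j$ enforces $z\ge j$. In any other block, the choice $x_{ji}=y_{ji}=1/2$ for a free variable permits $z=0$. Thus the bound at $A$ is $\max J(A)$, or 0 if $J(A)$ is empty. Branching on block $k$ proves the bound $k$ with $2^k$ leaves.

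A node contains at most the fraction $2^{-\ell(J(A))}$ of all binary vectors. The proof of Lemma 5 applies with this fraction as volume and with $\varepsilon_k=m-k$. It gives $\sum_{k=M}^m2^{-\lambda k}K(\varepsilon_k)\ge1$. For large $M$, some $k$ must have $K(\varepsilon_k)\ge2^{\rho k}$. □

The proof of Theorem 1, assertion 1, uses only monotone bounds and overlays of trees. It applies to these programs as well, so 4 is again the exact exponent for one run.

## 4. Summary and Conclusions

In general, no choice of directions, cut points, number of subintervals and selection rule lets an interval branch-and-bound method attain the best convergence speed its inclusion function permits. For continuous isotone inclusion functions, the unavoidable loss in the number of boxes is at most a fourth power. Natural interval extensions of polynomials approach this bound as the dimension grows. A fixed number of parallel runs lowers the worst-case exponent but leaves it above 1, while restarts reduce the loss to a constant factor.

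The results concern runs that are to be good at all tolerances, and no such loss is forced when a single tolerance is fixed in advance. The hard polynomials use interval dependency deliberately, so they do not show how often the effect occurs in applications. The exponent has been determined for polytopes in every dimension and for a single run with boxes in the plane. Its exact value for boxes in a fixed dimension $n\ge3$ remains open.
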